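Claude

*Autonomous unpublished manuscript*

Research article

# A Gauss-Seidel method with predetermined relaxation parameters: square-root acceleration for sparse and bounded-norm least squares problems

**Abstract:** Let $A$ have $n$ unit columns, let $\Lambda$ be the largest eigenvalue of $A^TA$, and let $\kappa$ be the ratio of $\Lambda$ to the smallest positive eigenvalue. We show that, in exact arithmetic, the Gauss-Seidel method can be accelerated by its column order and relaxation parameters alone. Both depend on $A$ but not on the right-hand side or the iterates, and no momentum vector is used. If $A^TA$ has at most $\Delta$ nonzero off-diagonal entries per row, then $(\Delta+1)^{O(1)}n\sqrt\kappa$ single-column steps halve the error in the energy norm. For arbitrary $A$, $n\sqrt\kappa\,(\Lambda\log 4n\kappa)^{O(1)}$ steps suffice. Young's square-root speed-up for consistently ordered matrices thus extends to all matrices with bounded $\Delta$ and, up to logarithms, to all matrices with bounded $\Lambda$. The parameters leave the interval $[0,2]$, and a rank-deficient example shows that they have to.

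**Keywords:** linear least-squares problem; Gauss-Seidel; over-relaxation; two-step iterative method; acceleration without momentum

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we study the least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2. \tag{1.1}$$

The columns $a_1,\dots,a_n$ of $A$ are scaled to unit length, and $x_*$ is any solution. Full column rank is not required. Write $\Lambda$ and $\lambda$ for the largest and smallest positive eigenvalues of $A^TA$, and put $\kappa=\Lambda/\lambda$.

The relaxed Gauss-Seidel method changes one unknown at a time:

$$x_{k+1}=x_k+\omega_k\,a_{j_k}^T(b-Ax_k)\,e_{j_k},\qquad k=0,1,2,\dots. \tag{1.2}$$

A *schedule* of length $N$ is a list of $N$ pairs $(j_k,\omega_k)$, with $\omega_k\in\mathbb R$, chosen from $A$ alone. It *halves the error* if

$$\|A(x_N-x_*)\|_2\le\tfrac12\|A(x_0-x_*)\|_2\quad\text{for all } b \text{ and } x_0. \tag{1.3}$$

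Repeating it $\lceil\log_2(1/\varepsilon)\rceil$ times gives relative error $\varepsilon$. Independence of $b$ is essential to the question, because parameters computed from residuals could steer $x$ to the output of another solver.

For consistently ordered matrices, Young [1] showed that a suitable constant $\omega$ reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Without such structure, the general bounds that we know for (1.2) are linear in $\kappa$. The randomized Gauss-Seidel (RGS) method of Leventhal and Lewis [2] needs $O(n\kappa/\Lambda)$ steps in expectation. Oswald and Zhou [3] found a fixed ordering that needs $O(n\kappa)$ steps.

Square-root rates for general matrices are obtained by adding vectors to the iteration, as in Chebyshev semi-iteration [4] and accelerated coordinate descent [5]. Stepsizes alone are known to accelerate gradient descent [6, 7]. They also accelerate block methods with two blocks [8, 9].

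In 2022, Liao, Lu and Yin [10], building on Needell and Ward [11], proposed the two-step randomized Gauss-Seidel (TRGS) method. It chooses the parameter of one step with the next step in view. If the two columns have correlation $\mu$ and the residual is orthogonal to the second, this parameter equals $1/(1-\mu^2)$. It can therefore lie far outside $[0,2]$. The first step then increases the error, and the second more than repairs the damage.

In this paper we ask what such steps achieve when a whole run is planned in advance. We prove that in exact arithmetic there are halving schedules of the following lengths.

- The length is $(\Delta+1)^{O(1)}n\sqrt\kappa$ if each column is non-orthogonal to at most $\Delta$ others (Theorem 1).
- The length is $n\sqrt\kappa\,(\Lambda\log_24n\kappa)^{O(1)}$ for every $A$ (Theorem 2).

Neither result needs a consistent ordering or a two-block structure. The intermediate iterates of these schedules can be enormous. For large $n$, Theorem 3 limits their growth. It uses steps that read one column and update another, and it loses an arbitrarily small power of $\kappa$.

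The idea is to use a small part of the error vector as working memory. Large parameters let us write to this part without disturbing the rest. We run a slow iteration, accumulate a polynomial of it in the memory, and then run the iteration backwards.

This compute-and-undo pattern is borrowed from the register programs of Ben-Or and Cleve [12] and from catalytic computation [13]. Polynomial filtering is classical [4]. Lemma 6(ii) compensates an uncertain coupling strength in the manner of composite pulses [14].

Section 2 treats sparse matrices, for which the algebra is exact. Section 3 treats general matrices. Examples are given in Section 4 and conclusions in Section 5. The appendix contains the proof of Theorem 3.

## 2. The simplified schedule for sparse matrices

We begin with notation. All operators act on $\mathcal E=\mathcal R(A)$, where $\lambda I\preceq AA^T\preceq\Lambda I$. Since $\Lambda\ge1$, we have $\lambda\ge1/\kappa$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_V$ is the orthogonal projection onto $V$. Constants in $O(\cdot)$ are absolute.

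Step (1.2) multiplies the error $A(x-x_*)$ by the *relaxation*

$$R_j(\omega)=I-\omega a_ja_j^T.$$

Let $\operatorname{cost}(W)$ be the least $N$ such that $W$ is a limit of products of $N$ relaxations. Cost is subadditive under products. It is unchanged by transposition, and by inversion when $W$ is invertible. To obtain (1.3), it suffices to find $W$ with $\|W\|<1/2$ and $\operatorname{cost}(W)\le N$.

Let $\Gamma$ be the graph that joins $i\ne j$ when $a_i^Ta_j\neq0$. Its components span orthogonal subspaces, and the values of $n,\Lambda,\kappa$ for a component do not exceed those for $A$. In Theorems 1 and 2 we may therefore assume that $\Gamma$ is connected.

A *two-column step* is the update

$$x\leftarrow x-t\,a_j^T(b-Ax)\,e_i, \tag{2.1}$$

where $i=j$ is allowed. It multiplies the error by $I+ta_ia_j^T$.

**Lemma 1.** *If $i$ and $j$ are at distance $s$ in $\Gamma$, then $\operatorname{cost}(I+ta_ia_j^T)\le(s+1)^2$ for all $t\in\mathbb R$. If $\Gamma$ is connected, then $\operatorname{cost}(0)\le2n^4$.*

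*Proof.* Let $s\ge1$ and let $i=i_0,\dots,i_s=j$ be a shortest path. For $1\le k\le s$, put

$$O_k=R_{i_1}(2)\cdots R_{i_{k-1}}(2),\qquad w_k=O_ka_{i_k}.$$

Then $w_k$ is $a_{i_k}$ plus a combination of $a_{i_1},\dots,a_{i_{k-1}}$. Hence $a_j\in\operatorname{span}(w_1,\dots,w_s)$. Nonconsecutive columns on the path are orthogonal, so

$$a_i^Tw_k=(-2)^{k-1}\prod_{l=0}^{k-1}a_{i_l}^Ta_{i_{l+1}}\ne0 .$$

Since $O_k$ is orthogonal, $I+\epsilon w_kw_k^T=O_kR_{i_k}(-\epsilon)O_k^T$ has cost at most $2k-1$. With $Q=I-a_ia_i^T$ and $\tau\to\infty$,

$$R_i(1-\tau)\Big(I+\frac c\tau w_kw_k^T\Big)R_i(1-1/\tau)\longrightarrow I+c\,(a_i^Tw_k)\,a_i(Qw_k)^T .$$

Operators $I+a_iy^T$ with $y\perp a_i$ multiply by adding their vectors $y$. Thus $I+ta_i(Qa_j)^T$ has cost at most $\sum_{k\le s}(2k+1)$. Multiplying it on the right by $R_i(-ta_i^Ta_j)$ gives $I+ta_ia_j^T$, which proves the first claim.

For the second, choose a basis of $\mathcal E$ among the columns, with dual basis $(y_i)$. The product of the operators $I-a_iy_i^T$ is zero. Each equals $(I-a_i(Qy_i)^T)R_i(1)$. Expanding $y_i$ in the columns shows that this has cost at most $n^3+1$. $\square$

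We next divide the columns into groups. The vertices of a connected graph can be listed so that consecutive ones are at distance at most 3 [15]. Given an integer $q\le n$, cut this list into $r$ *groups* of consecutive vertices, each with between $q$ and $2q$ members. A two-column step within a group has cost at most $36q^2$. If instead $n<q$, Lemma 1 gives a halving schedule of length $2q^3n$, which is within the bounds of Theorems 1 and 2.

For $1\le l\le2q$, let $C_l\in\mathbb R^{m\times r}$ have as its $f$th column the $l$th member of group $f$, or zero if there is none. Then $\sum_lC_lC_l^T=AA^T$.

A *matching* is a sum $Y=\sum_fa_{i_f}a_{j_f}^T$ with at most one term per group, where $i_f,j_f$ belong to group $f$. The product $U_Y(t)=\prod_f(I+ta_{i_f}a_{j_f}^T)$ satisfies

$$\operatorname{cost}(U_Y(t))\le36qn,\qquad\|U_Y(t)-I-tY\|\le n^2t^2\quad(|t|\le1/n). \tag{2.2}$$

The next lemma moves error from a subspace $H$ into a subspace $V$ and damps it there.

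**Lemma 2.** *Let $V\perp H$, and let $X_1,\dots,X_k$ satisfy $X_l=P_VX_lP_H$ and $F:=\sum_lX_l^TX_l\preceq I$. Let $0<\alpha\le1/(10k)$. Suppose that $\Theta$ maps $V$ into $V$, is the identity on $V^\perp$, and satisfies $\|\Theta-(I-3\alpha^2P_V)\|\le\alpha^2$. Put*

$$W=W_k\cdots W_1,\qquad W_l=\Theta(I-\alpha X_l^T)(I+\alpha X_l).$$

*Then $W$ preserves $V\oplus H$, is the identity on its orthogonal complement, and satisfies $\|W-I\|\le3k\alpha$ and*

$$\frac{\alpha^2}{3}(P_V+F)\preceq I-W^TW\preceq48k\alpha^2(P_V+F). \tag{2.3}$$

*Proof.* The invariance statements are immediate, and $\|W-I\|\le e^{k(2\alpha+4\alpha^2)}-1\le3k\alpha$. Starting from $u_0\in V$ and $v_0\in H$, the factor $W_l$ acts by

$$u_l'=u_{l-1}+\alpha X_lv_{l-1},\qquad v_l=v_{l-1}-\alpha X_l^Tu_l',\qquad u_l=\Theta u_l'.$$

It lowers $\|u\|^2+\|v\|^2$ by exactly

$$\alpha^2\|X_lv_{l-1}\|^2-\alpha^2\|X_l^Tu_l'\|^2+\big(\|u_l'\|^2-\|\Theta u_l'\|^2\big).$$

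The last bracket lies between $3\alpha^2\|u_l'\|^2$ and $8\alpha^2\|u_l'\|^2$. Put

$$g^2=\sum_l\|X_lv_{l-1}\|^2,\qquad D=g^2+\sum_l\|u_l'\|^2,\qquad S=\|u_0\|^2+v_0^TFv_0 .$$

The total decrease lies in $[\alpha^2D,8\alpha^2D]$, so it remains to show $S/3\le D\le6kS$.

Since $\|v_l-v_0\|\le\alpha\sqrt{kD}$, we have $|g-(v_0^TFv_0)^{1/2}|\le\alpha k\sqrt D\le0.1\sqrt D$. Also $\|u_0\|\le\|u_1'\|+\alpha\|X_1v_0\|\le1.1\sqrt D$. Hence $S\le3D$.

Conversely, $\|u_l'\|\le\sqrt S+\alpha\sqrt k\,g$. Therefore

$$\sqrt D\le\sqrt{kS}+1.1g\le2.1\sqrt{kS}+0.11\sqrt D,$$

and $D\le6kS$. $\square$

**Lemma 3.** *For each odd $d\ge1$ there is a polynomial $p_d$ of degree less than $d$ such that, on $[0,1]$,*

$$0\le p_d(y)\le d,\qquad\tfrac17\min(d^2y,1)\le y\,p_d(y)^2\le4\min(d^2y,1). \tag{2.4}$$

*Proof.* For odd $d$, the function $\sin(d\arcsin u)$ is an odd polynomial of degree $d$. Thus

$$\phi(s)=\frac1d\int_0^s\frac{\sin^2(d\arcsin u)}{u^2}\,du$$

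is an odd polynomial of degree $2d-1$. On $(0,1]$ the integrand lies between $0$ and $\min(d^2,u^{-2})$. For $u\le1/d$ it is at least $4d^2/\pi^2$. So $\phi(s)/\min(ds,1)\in[4/\pi^2,2]$ and $\phi(s)\le ds$. Take $p_d(y)=\phi(\sqrt y)/\sqrt y$. $\square$

From now on $\zeta=10^{-6}$. Algorithm 1 outlines the construction, and the proof of Theorem 1 justifies each line.

---

**Algorithm 1** Construction of the schedule for a sparse matrix

**Input:** $A$. **Output:** a schedule satisfying (1.3).

1. Form groups with $q=4\Delta$. Choose two columns from each group so that all chosen columns are orthogonal. Collect them in $B_1,B_2\in\mathbb R^{m\times r}$.
2. Use Lemma 2 with $V=\mathcal R(B_1)$ to build a slowly convergent operator $T=W^TW$ that fixes $\mathcal R(B_2)$.
3. Use Lemma 2 with $V=\mathcal R(B_2)$, and with couplings filtered by $p_d(I-T)$, to build a rapidly convergent operator $\widehat W$.
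4. Expand a power of $\widehat W$ into relaxations by (2.7), (2.5) and Lemma 1.

---

**Theorem 1.** *There is an absolute constant $C$ with the following property. If each column of $A$ is non-orthogonal to at most $\Delta\ge1$ other columns, then some schedule of length*

$$N\le(\Delta+1)^C\,n\sqrt\kappa$$

*satisfies (1.3) in exact arithmetic.*

*Proof.* Put $L=\Delta+1$, so that $\Lambda\le L$. For positive semidefinite operators, write $S\asymp S'$ if $L^{-O(1)}S'\preceq S\preceq L^{O(1)}S'$.

In a graph of maximum degree at most $\Delta$, any disjoint vertex sets of size at least $2\Delta$ have an independent transversal (Haxell [16]). Applying this to the two halves of every group gives $B_1$ and $B_2$, whose $f$th columns lie in group $f$. Put

$$V_k=\mathcal R(B_k),\quad P_k=P_{V_k},\quad H=(V_1\oplus V_2)^\perp,\quad H'=V_1\oplus H,\quad P'=P_{H'}.$$

*(i) Shears.* Let $P$ be $P_2$ or $P_1+P_2$. By orthogonality, $D_\tau=\tau P+(I-P)$ is a product of at most $n$ relaxations. For a matching $Y$, (2.2) gives

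$$D_\tau U_Y(t/\tau)D_\tau^{-1}\longrightarrow I+tPY(I-P)\qquad(\tau\to\infty). \tag{2.5}$$

This shear therefore has cost $L^{O(1)}n$ for every real $t$.

*(ii) The slow operator.* Apply Lemma 2 to $V_1$ and $H$ with

$$X_l=\frac{B_1C_l^TP_H}{\sqrt{2\Lambda}},\qquad\alpha=\frac\zeta{2q},\qquad\Theta=I-3\alpha^2P_1 .$$

Here $F=P_HAA^TP_H/(2\Lambda)$. The operator $T=W^TW$ is invertible, has cost $L^{O(1)}n$, and is the identity on $V_2$. On $H'$,

$$I-T\asymp P_1+P_HAA^TP_H\asymp P'AA^TP'\succeq\kappa^{-1}P'. \tag{2.6}$$

The first relation is (2.3). For the second, let $z=u+v$ with $u\in V_1$ and $v\in H$. Then $\|A^Tz\|$ and $\|A^Tv\|$ differ by at most $\sqrt\Lambda\|u\|$, and $\|u\|^2\le2\|B_1^Tz\|^2\le2\|A^Tz\|^2$.

*(iii) The filter.* By (2.6), some odd $d\le L^{O(1)}\sqrt\kappa$ satisfies $I-T\succeq d^{-2}I$ on $H'$. Write $Z=p_d(I-T)=\sum_{k<d}c_kT^k$ and $Y_l=B_2C_l^TP'$. Since $TY_l=Y_l$ and $Y_l^2=0$,

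$$I+tY_lZ=\prod_{k=0}^{d-1}T^{-k}(I+tc_kY_l)T^k. \tag{2.7}$$

Adjacent powers of $T$ cancel, leaving fewer than $2d$ factors $T^{\pm1}$. The other $d$ factors are shears (2.5). Hence (2.7) has cost $L^{O(1)}n\sqrt\kappa$.

*(iv) The fast operator.* Put $\widehat X_l=cY_lZ$. By (2.6) and (2.4),

$$\sum_l\widehat X_l^T\widehat X_l=c^2ZP'AA^TP'Z\asymp c^2P'.$$

For a suitable $c=L^{-O(1)}$, this sum lies between $L^{-O(1)}P'$ and $P'$. Apply Lemma 2 to $V_2$, $H'$ and the $\widehat X_l$, with $\Theta=I-3\alpha^2P_2$. Since $V_2\oplus H'=\mathcal E$, the resulting operator satisfies $\|\widehat W\|\le1-L^{-O(1)}$. A power of $\widehat W$ with exponent $L^{O(1)}$ has norm below $1/2$ and cost $L^{O(1)}n\sqrt\kappa$. $\square$

## 3. The schedule for general matrices

A dense matrix need not have two orthogonal columns, so the exact scaling $D_\tau$ is lost. Substituting approximate shears into (2.7) is too expensive. The coefficients $c_k$ can be exponentially large in $d$, so each of the $d$ factors would need about $d$ digits of accuracy, and the speed-up would disappear. We shall arrange to pay for this accuracy only once.

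In this section

$$L=\Lambda\log_2(4n\kappa),\qquad\beta=\zeta/\log_2(2n),$$

and $\asymp$ refers to this $L$.

We use Theorem 1.4 of Marcus, Spielman and Srivastava [17]. It states that independent, finitely supported random vectors with $\sum_f\mathbb Ev_fv_f^T=I$ and $\mathbb E\|v_f\|^2\le\epsilon$ satisfy $\|\sum_fv_fv_f^T\|\le(1+\sqrt\epsilon)^2$ with positive probability. Padding with short deterministic vectors allows $\sum_f\mathbb Ev_fv_f^T\preceq I$. The following consequence is a form of the selector theorem of Bownik and Londner [18].

**Lemma 4.** *From disjoint sets of at least $q_0=\lceil9\Lambda/\beta^2\rceil\lceil18/\beta^2\rceil$ columns each, one can choose one column per set so that their Gram matrix $G$ satisfies $\|G-I\|\le\beta$.*

*Proof.* Suppose that unit vectors $w_i$ with $\sum_iw_iw_i^T\preceq MI$ are divided into sets of size $s\ge9M/\beta^2$. Apply the quoted theorem to $v_f=\sqrt{s/M}\,w_{i_f}$, with $i_f$ uniform in set $f$. It gives a transversal whose Gram matrix has norm at most $(1+\sqrt{M/s})^2\le1+\beta$.

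Use this first with $M=\Lambda$ to retain $\lceil18/\beta^2\rceil$ columns of each given set, with Gram matrix $G'\preceq(1+\beta)I$. The matrix $2I-G'$ is again a Gram matrix of unit vectors, now with $M=2$. A second selection gives a principal submatrix $G$ of $G'$ with $2I-G\preceq(1+\beta)I$. $\square$

Fix an integer $2\le\ell\le L+1$ and form groups with $q=\ell q_0=L^{O(1)}$. Lemma 4 gives $B_1,\dots,B_\ell\in\mathbb R^{m\times r}$, with $f$th columns in group $f$, whose joint Gram matrix is within $\beta$ of $I$. Let $P_{\le k}$ project onto the span of $B_1,\dots,B_k$. Put $P_k=P_{\le k}-P_{\le k-1}$, $V_k=\mathcal R(P_k)$ and $H=\ker P_{\le\ell}$.

Let $B$ consist of some of the selected columns. A sweep over them with parameter $\omega$ is

$$S_B(\omega)=I-\omega B(I+\omega G_-)^{-1}B^T,$$

where $G_-$ is the strictly lower triangular part of $B^TB$. Splitting $G_-$ dyadically into rectangular blocks gives $\|G_-\|\le\beta\lceil\log_2n\rceil\le\zeta$ (compare [3]). Consequently,

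$$\|S_B(\omega)-(I-\omega P_{\mathcal R(B)})\|\le3\zeta\omega\qquad(0\le\omega\le1). \tag{3.1}$$

We count work in passes. A *pass* is an invertible product of at most $n$ two-column steps, each within a group, such that every run of consecutive steps and its inverse have norm at most 3. Examples are $S_B(\omega)$ with $0\le\omega\le0.6$ and $U_Y(t)$ with $|t|\le1/(2n)$. Transposes and inverses of passes are passes. A pass has cost $L^{O(1)}n$ by Lemma 1.

The next lemma replaces both (2.5) and (2.7). Write $|p|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$.

**Lemma 5.** *Let $h\ge1$ be an integer, $\nu=300h$ and $\delta=4\cdot10^{-4}$. Let $T$ be symmetric, with spectral projections $\Pi_\tau$ and spectrum in $\frac14[1-\delta,1+\delta]\cup[1-\delta,1+\delta]$. Suppose that $\deg p\le h$, $|p|_1\le2^h$, $\|Y\|_F\le2^h$, and*

$$\|U(t)-I-tY\|\le8^{-\nu}\quad\text{for }|t|\le3^{-\nu}.$$

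*Then some product of $O(h)$ factors $T^{\pm1}$ and $U(t)$, $|t|\le3^{-\nu}$, is within $2^{-h}$ of*

$$I+\sum_{\sigma<1/2<\tau}p(\sigma/\tau)\,\Pi_\sigma Y\Pi_\tau. \tag{3.2}$$

*Proof.* Define

$$g(x)=4^{-\nu}p(x)\sum_{k=0}^{3h}\binom\nu k(4x-1)^k=\sum_{k=0}^{4h}g_kx^k .$$

Then $|g|_1\le4^{-\nu}2^h(500e)^{3h}\le3^{-\nu}$. The required product is

$$T^{-\nu}\Big(\prod_{k=0}^{4h}T^kU(g_k)T^{-k}\Big)T^\nu ,$$

which has $O(h)$ factors after cancellation.

We have $\|T\|\|T^{-1}\|\le5$. The distances of the inner factors from $I$ therefore sum to at most $\xi=2\cdot1250^h3^{-\nu}\le1$. So the inner product differs from $I+\sum_kg_kT^kYT^{-k}$ by at most $5h\,625^h8^{-\nu}+\xi^2$. The outer conjugation multiplies this bound by at most $5^\nu$, which leaves less than $10^{-h}$. Up to this error, the product equals

$$I+\sum_{\sigma,\tau}x^{-\nu}g(x)\,\Pi_\sigma Y\Pi_\tau,\qquad x=\sigma/\tau .$$

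If $\sigma<1/2<\tau$, then $y=4x-1$ satisfies $|y|\le10^{-3}$. For $k>3h$ we have $\binom\nu k|y|^k\le(e/10)^k$. Hence

$$|x^{-\nu}g(x)-p(x)|\le|p(x)|\,(1+y)^{-\nu}\sum_{k>3h}\binom\nu k|y|^k\le2^h\,0.999^{-300h}(e/10)^{3h}\le0.06^h .$$

For all other pairs, $0.99\le x\le5$, so $|x^{-\nu}g(x)|\le2.97^{-\nu}625^h\le0.06^h$. The blocks $\Pi_\sigma Y\Pi_\tau$ are orthogonal in the Frobenius inner product. The total error is thus at most $10^{-h}+0.12^h\le2^{-h}$. $\square$

Call $X$ *admissible* if, for all $h\ge1$ and $|t|\le2^h$, the operator $I+tX$ is within $2^{-h}$ of a product of $(Lh)^{O(1)}$ passes. Transposes of admissible operators are admissible.

Perturbing each of $k$ factors of norm at most $K\ge1$ by $\eta\le1$ changes their product by at most $\eta(4K)^k$. It follows that a product of $(Lh)^{O(1)}$ passes and admissible shears, with parameters and norms at most $2^{(Lh)^{O(1)}}$, is again within $2^{-h}$ of a product of $(Lh)^{O(1)}$ passes. We use this fact without further comment.

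**Lemma 6.** *(i) For every matching $Y$ and every $k\le\ell$, the operator $P_{\le k}Y(I-P_{\le k})$ is admissible.*

*(ii) For $2\le k\le\ell$ there is an admissible $J_k$ that maps $V_k$ isometrically onto $V_1$ and vanishes on $V_k^\perp$.*

*Proof.* (i) Let $B=(B_1,\dots,B_k)$ and $T=S_B(1/2)^TS_B(1/2)$. This operator is the identity on $\mathcal R(B)^\perp$. By (3.1), its eigenvalues on $\mathcal R(B)$ lie in $\frac14[1-7\zeta,1+7\zeta]$. Apply Lemma 5 with $U=U_Y$, with the constant polynomial $p=t$, and with $h$ replaced by $\lceil h+L\rceil$. Its hypotheses follow from (2.2) and $\|Y\|_F\le n\le2^L$.

(ii) By (i), the operator

$$X=P_{\le k-1}B_1B_k^T(I-P_{\le k-1})=B_1(P_kB_k)^T$$

is admissible. The Gram matrix of $P_kB_k$ is a Schur complement of a matrix with spectrum in $[1-\beta,1+\beta]$. Hence $X$ maps $V_k$ onto $V_1$ with singular values $\sigma\in[1-\beta,1+\beta]$.

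The singular vectors split $V_1\oplus V_k$ into orthogonal planes. On each plane,

$$X=\begin{pmatrix}0&\sigma\\0&0\end{pmatrix},\qquad M:=(I+X)(I-X^T)=\begin{pmatrix}1-\sigma^2&\sigma\\-\sigma&1\end{pmatrix}.$$

Define $J_k$ by replacing every $\sigma$ in $X$ by 1.

Put $y=\operatorname{tr}M=2-\sigma^2$. Since $\det M=1$, the upper right entry of $M^j$ is $\sigma\pi_j(y)$, where $\pi_0=0$, $\pi_1=1$ and $\pi_{j+1}=y\pi_j-\pi_{j-1}$. For $Y_j=M^jX^TM^{-j}$, a direct calculation on each plane gives

$$P_1Y_j(I-P_1)=-\sigma^3\pi_j(y)^2J_k .$$

Now $\pi_j(y)^2$ is a monic polynomial of degree $j-1$ in $v=y^2$, with absolute coefficient sum at most $4^j$. The function $\sigma^{-3}=(2-\sqrt v)^{-3/2}$ is analytic and bounded for $|v-1|\le1/2$, while our values satisfy $|v-1|\le5\beta$. Its Taylor polynomial of degree $O(h)$ is therefore accurate to $2^{-2h-1}$. Back substitution writes this polynomial as $\sum_j\gamma_j\pi_j(y)^2$ with $|\gamma_j|\le2^{O(h^2)}$. For $|t|\le2^h$, it follows that

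$$\Big\|\prod_j\big(I-t\gamma_jP_1Y_j(I-P_1)\big)-(I+tJ_k)\Big\|\le2^{-h-1}.$$

It remains to approximate these $O(h)$ factors. We have $\|Y_j\|_F\le2\sqrt n\,9^j$. Also, $I+sY_j=M^j(I+sX^T)M^{-j}$ is a product of $O(h)$ admissible shears. Take its approximations by passes as $U(s)$ in Lemma 5, with $T=S_{B_1}(1/2)^TS_{B_1}(1/2)$, with $p=-t\gamma_j$, and with $h$ replaced by a sufficiently large $(Lh)^{O(1)}$. This approximates the whole product to within $2^{-h-1}$ by $(Lh)^{O(1)}$ passes. $\square$

Every real $2\times2$ matrix of determinant one is a product of at most four elementary shears. Lemma 6(ii) therefore provides two further operators as products of admissible shears:

- the rotation $\Omega_k=I-P_1-P_k+J_k^T-J_k$, which exchanges $V_1$ and $V_k$;
- the scaling $D=I+P_1-\frac12P_2$, which equals $2$ on $V_1$ and $\frac12$ on $V_2$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $A$ with unit columns, some schedule of length*

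$$N\le n\sqrt\kappa\,\big(\Lambda\log_2 4n\kappa\big)^C$$

*satisfies (1.3) in exact arithmetic.*

*Proof.* Take $\ell=2$, $H'=V_1\oplus H$ and $P'=P_{H'}$.

*(i) The slow operator.* Let $W$ come from Lemma 2, applied to $V_1$ and $H$ with

$$X_l=\frac{B_1C_l^TP_H}{\sqrt{2\Lambda}},\qquad\alpha=\frac\zeta{2q},\qquad\Theta=S_{B_1}(3\alpha^2).$$

The $X_l$ are admissible by Lemma 6(i), and $\Theta$ is allowed by (3.1). The operator $F$ is within factors $1\pm\beta$ of $P_HAA^TP_H/(2\Lambda)$, and $\|W-I\|\le3\zeta$. Put

$$K=S_{B_1}(\tfrac12+2\zeta)\,D,\qquad T=(WK)^T(WK).$$

The operator $K$ equals $\frac12$ on $V_2$ and $1$ on $H$. By (3.1), it acts on $V_1$ with singular values in $[1-8\zeta,1]$. Hence $T$ equals exactly $\frac14$ on $V_2$, and its spectrum on $H'$ lies in $[1-22\zeta,1]$.

For $z=u+v$ with $u\in V_1$ and $v\in H$,

$$z^T(I-T)z=\|u\|^2-\|Ku\|^2+(Ku+v)^T(I-W^TW)(Ku+v).$$

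By (2.3), this gives $I-T\asymp P_1+F$ on $H'$. So (2.6) holds on $H'$, by the same argument as before.

*(ii) The filter.* Choose an odd $d\le L^{O(1)}\sqrt\kappa$ with $I-T\succeq d^{-2}I$ on $H'$. Put

$$Z=p_d(T^{-1}-I)P',\qquad\widehat X_l=c\,P_2B_2C_l^TZ .$$

On $H'$ we have $I-T\preceq T^{-1}-I\preceq2(I-T)\preceq I$. The Gram matrix of $P_2B_2$ is within $\beta$ of $I$. By (2.4) and (2.6), a suitable $c=L^{-O(1)}$ therefore gives

$$L^{-O(1)}P'\preceq\sum_l\widehat X_l^T\widehat X_l\preceq P'.$$

Take $Y=B_2C_l^T$ and $p(x)=\pm\alpha c\,p_d(4x-1)$. The only eigenvalue of $T$ below $\frac12$ is $\frac14$, so (3.2) equals $I\pm\alpha\widehat X_l$. Moreover $|p|_1\le2^{O(d)}$, because $\deg p<d$ and $|p|\le d$ on $[\frac14,\frac12]$.

*(iii) Polynomial accuracy in $T$ suffices.* Approximate $WK$ by passes and multiply the result by its transpose. For any prescribed $\eta=(ndL)^{-O(1)}$, this gives a symmetric product $\widetilde T$ of $L^{O(1)}$ passes with $\|\widetilde T-T\|\le\eta$. Take $\eta\le\zeta d^{-2}$.

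For eigenvalues $\sigma<\frac12<\tau$ of $\widetilde T$, the numbers $4\sigma/\tau-1$ and $1/\tau-1$ lie in $[0,1]$ and differ by at most $5\eta$. Markov's inequality gives $|p_d'|\le2d^3$ on $[0,1]$. Thus (3.2), formed with $\widetilde T$, is within $10nd^3\eta$ of

$$I\pm\alpha c\,\chi(\widetilde T)\,Y\psi(\widetilde T).$$

Here $\chi$ is the indicator of $\tau<\frac12$, and $\psi(\tau)$ equals $p_d(1/\tau-1)$ for $\tau>\frac12$ and $0$ otherwise.

On the union of the spectra of $T$ and $\widetilde T$, both functions are bounded by $d$ and have Lipschitz constant $O(d^3)$. For any function $f$,

$$\widetilde\Pi_\sigma\big(f(\widetilde T)-f(T)\big)\Pi_\tau=\big(f(\sigma)-f(\tau)\big)\widetilde\Pi_\sigma\Pi_\tau ,$$

so $\|f(\widetilde T)-f(T)\|_F\le\operatorname{Lip}(f)\|\widetilde T-T\|_F$. Therefore (3.2), formed with $\widetilde T$, is within $O(n^2d^4\eta)$ of $I\pm\alpha\widehat X_l$.

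Apply Lemma 5 to $\widetilde T$ and $U_Y$ with $h=O(d+L)$. It approximates $I\pm\alpha\widehat X_l$ to any prescribed accuracy $L^{-O(1)}$, using $L^{O(1)}\sqrt\kappa$ passes.

*(iv) The fast operator.* Apply Lemma 2 to $V_2$, $H'$ and the $\widehat X_l$, with damping $\Omega_2\Theta\Omega_2^T$. The result satisfies $\|\widehat W\|\le1-L^{-O(1)}$. It has $6q$ factors of norm at most $1+\alpha$, so approximating each to a suitable accuracy $L^{-O(1)}$ preserves a bound of this form. After $L^{O(1)}$ repetitions we have a product of $L^{O(1)}\sqrt\kappa$ passes with norm below $1/2$. Each pass has cost $L^{O(1)}n$. $\square$

In Theorems 1 and 2, the error may grow exponentially in $\sqrt\kappa$ before it is halved. For two-column steps, this growth can be traded against a small power of $\kappa$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\theta\le1$, let $L=\Lambda\log_24n\kappa$, and assume $n\ge L^C$. Then some sequence of at most $n\kappa^{1/2+\theta}L^{C/\theta}$ two-column steps (2.1), with $|t|\le4$ and independent of $b$ and $x_0$, satisfies (1.3) in exact arithmetic. No run of consecutive steps multiplies $\|A(x-x_*)\|$ by more than $\exp(L^{C/\theta})$.*

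*Proof.* The proof is given in the appendix.

**Remark 1.** *The RGS bound is $O(n\kappa/\Lambda)$ steps. The bound of Theorem 1 is smaller once $\kappa$ exceeds a fixed power of $\Delta+1$. The bound of Theorem 2 is smaller once $\kappa$ exceeds a fixed power of $L$. For bounded $\Delta$, Theorem 1 has the same order as the bound $O(n/\sqrt\lambda)$ for coordinate descent with momentum [5]. For bounded $\Lambda$, Theorem 2 has that order up to logarithms.*

**Remark 2.** *Every step costs the same as an RGS step, and the only data that depend on $b$ are the iterate and its residual. We do not count the work of finding a schedule, and Lemma 4 is an existence statement. The constants are large. The parameters produced by Lemma 1 are very large and depend on the nonzero correlations. The theorems therefore describe what iteration (1.2) can do, and we do not propose them as a floating-point solver.*

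## 4. Examples

The examples in this section are analytical.

**Example 4.1** A symmetric positive definite matrix with unit diagonal can be written as $A^TA$, and (1.2) is then ordinary relaxation on one of its rows. Theorem 1 gives $O(\sqrt\kappa\log(1/\varepsilon))$ sweeps' worth of steps for every family with a bounded number of nonzeros per row. This includes finite element matrices of fixed order on shape-regular unstructured meshes.

Theorem 2 gives the same count, up to logarithms, for diagonally dominant matrices of any density, since $\Lambda\le2$ after diagonal scaling. Applied to the normalized rows of a consistent system, both theorems also give schedules for the Kaczmarz method, whose error is multiplied by the same operators $R_j(\omega)$.

**Example 4.2** Highly coherent matrices, such as those tested in [10], have $\Lambda$ of order $n$. For them, Theorem 2 can be applied to directions formed from two columns.

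Let $a_i,a_j$ be independent and non-orthogonal. By the proof of Lemma 1, $I+a_iy^T$ and $I+a_jy^T$ have cost at most 4 for every $y$ in their plane. Products of one operator of each kind are dense among the operators on that plane. Thus a relaxation along any direction in the plane has cost at most 8.

Now let

$$a_j=\frac{\tau w+\xi_j}{\sqrt{1+\tau^2}},\qquad\tau\ge1,$$

where $w$ is a unit vector. Assume that the $\xi_j$ are linearly independent unit vectors orthogonal to $w$, with $|\xi_i^T\xi_j|\le\frac12$ for $i\neq j$. Let $\Lambda_0,\lambda_0,\kappa_0$ be the parameters of their Gram matrix.

Take the normalized differences $a_i-a_j$ over the edges of a bounded-degree expander on $\{1,\dots,n\}$. Since $1\le\|\xi_i-\xi_j\|^2\le3$, the positive eigenvalues of their Gram matrix lie between constant multiples of $\lambda_0$ and $\Lambda_0$. They span a hyperplane of $\mathcal E$ orthogonal to $w$, and $a_1$ makes an angle of at least $\pi/4$ with it.

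Adding $a_1$ therefore gives a spanning family of $O(n)$ unit vectors with parameters $O(\Lambda_0)$ and $O(\kappa_0)$. Theorem 2 yields a halving schedule for $A$ of length $n\sqrt{\kappa_0}\,(\Lambda_0\log_24n\kappa_0)^{O(1)}$. This bound is independent of $\tau$, although all column correlations tend to 1 as $\tau\to\infty$.

**Example 4.3** This example shows that Theorem 1 fails if the parameters are confined to $[0,2]$.

Take a 3-regular expander on $s$ vertices, with Laplacian $\mathcal L$, and form its replacement product with the $s$-cube [19]. The vertices are the pairs $(y,v)\in\{\pm1\}^s\times\{1,\dots,s\}$. An edge either moves $v$ along the expander or flips the sign $y_v$. There are $m=s2^s$ vertices and $n=2m$ edges. Let $A$ be the signed incidence matrix divided by $\sqrt2$. It is rank deficient, with $\Delta=6$ and $2\le\Lambda\le4$.

On functions $\varphi(v)\prod_{k\in J}y_k$, the operator $2AA^T$ acts as $\mathcal L+2\operatorname{diag}(\mathbf 1_J)$. If $v\in J$ and $\varphi_\perp$ is the mean-zero part of $\varphi$, then

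$$\|\varphi\|^2\le2s\,\varphi(v)^2+(2s+1)\|\varphi_\perp\|^2 .$$

Together with the spectral gap of $\mathcal L$, this shows $\kappa=O(s)$. Constant $\varphi$ with $|J|=1$ shows that $\kappa$ has order exactly $s$.

For $0\le\omega\le2$, a relaxation is a convex combination of the identity and the transposition of the endpoints of an edge. A product $W$ of $N$ such relaxations is thus an average of permutations, each made of at most $N$ of these transpositions.

Put $z_k(y,v)=y_k$. These vectors have mean zero, so they lie in $\mathcal E$, and $\sum_k\|z_k\|^2=ms$. Each transposition moves two entries and changes at most one sign in the position of each. Hence

$$\sum_kz_k^TWz_k\ge ms-4N .$$

If $\|W\|\le\frac12$ on $\mathcal E$, then $N\ge ms/8$. Every halving schedule with parameters in $[0,2]$ therefore has length at least a constant times $n\kappa$. Theorem 1 gives length $O(n\sqrt\kappa)$ for the same matrices.

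## 5. Conclusions

In exact arithmetic, a predetermined sequence of single-column relaxations attains the square-root rate without consistent ordering and without momentum. The overhead is polynomial in $\Delta$ for sparse matrices, and polynomial in $\Lambda\log 4n\kappa$ in general. The construction depends on steps that temporarily increase the error, as the first half of a TRGS step can.

Three questions remain open. We do not know whether the power of $\Lambda$ can be removed, whether $n\sqrt\kappa$ is optimal among schedules, or whether schedules with practical constants exist.

## Appendix

*Proof of Theorem 3.* We replace one filter of high degree by $\ell-1$ nested filters of low degree. The integer $\ell\le L+1$ and the odd number $d$ are fixed below.

Only two-column steps are counted, so the groups may be arbitrary and $\Gamma$ need not be connected. The assumption $n\ge L^C$ ensures $n\ge q$. Put

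$$\alpha=\frac1{10(2q+\ell)},\qquad\Omega_1=I,\qquad\iota_k=\Omega_kP_1,\qquad H_j=H\oplus V_1\oplus\dots\oplus V_j .$$

Thus $\iota_k$ maps $V_1$ isometrically onto $V_k$, and $\iota_k=J_k^T$ for $k\ge2$. Let $X_l$ be as in the proof of Theorem 2. The *basic operations* are the following operators, together with their transposes and inverses:

$$\Theta_k=\Omega_kS_{B_1}(3\alpha^2)\Omega_k^T,\qquad I+t\iota_kX_l=\Omega_k(I+tX_l)\Omega_k^T,$$

$$I+t\iota_k\iota_j^T=\Omega_j(I+tJ_k^T)\Omega_j^T\qquad(k>j).$$

By Lemma 6, for $|t|\le2^h$ each is within $2^{-h}$ of a product of $(Lh)^{O(1)}$ passes.

*(I) The recursion.* For $0\le j<\ell$ we construct a list $\mathcal X_j$ of $2q+j$ operators $X=P_1XP_{H_j}$ such that

$$\lambda_jP_{H_j}\preceq F_j:=\sum_{X\in\mathcal X_j}X^TX\preceq P_{H_j}.$$

A *level-$j$ shear* is $I+t\iota_kX$, with $X\in\mathcal X_j$ and $k>j$, or its transpose. Start with $\mathcal X_0=(X_l)_l$ and $\lambda_0=1/(4\kappa)$.

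For $1\le j\le\ell$, apply Lemma 2 to $V_j$, $H_{j-1}$, $\Theta_j$ and the operators $\iota_jX$ with $X\in\mathcal X_{j-1}$. Call the result $W^{(j)}$ and put $T_j=(W^{(j)})^TW^{(j)}$. Then $T_j$ is the identity on $H_j^\perp$, and $I-T_j\asymp P_j+F_{j-1}$.

For $j<\ell$, let $\mathcal X_j$ consist of the operators $cXp_d(I-T_j)$, where $X\in\mathcal X_{j-1}$ or $X=\iota_j^T$. Then

$$F_j=c^2p_d(I-T_j)\,(F_{j-1}+P_j)\,p_d(I-T_j).$$

By (2.4), a suitable $c=L^{-O(1)}$ gives $F_j\preceq P_{H_j}$ and allows

$$\lambda_j=L^{-a}\min(1,d^2\lambda_{j-1}), \tag{A1}$$

where $a\ge1$ is an absolute constant. Since $T_j\iota_k=\iota_k$ for $k>j$, identity (2.7) applies. After enlarging $a$, it writes each level-$j$ shear as a product of at most $L^ad$ level-$(j-1)$ shears and basic operations. Their parameters are at most $2^{O(d)}\max(1,|t|)$. The constant $a$ does not depend on $d$ or on $\ell\le L+1$.

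*(II) The number of operations.* Choose an odd $d\in[L^{3a/\theta},3L^{3a/\theta}]$, so that $L^a\le d^{\theta/3}$. Let $\ell-1$ be the least positive integer with

$$d^{(2-\theta/3)(\ell-1)}\ge4\kappa .$$

Then $\ell\le L+1$, and (A1) gives $\lambda_{\ell-1}\ge L^{-a}$. Since $H_\ell=\mathcal E$, Lemma 2 gives $\|W^{(\ell)}\|\le1-L^{-O(1)}$. A power of $W^{(\ell)}$ with exponent $L^{O(1)}$ therefore has norm at most $\frac14$. It expands into

$$M\le L^{O(1)}d^{(1+\theta/3)(\ell-1)}\le L^{O(1)}(4\kappa d^2)^{\frac{1+\theta/3}{2-\theta/3}}\le\kappa^{1/2+\theta}L^{O(1/\theta)}$$

basic operations.

*(III) Growth and approximation.* Every shear in this expansion, at any level, has parameter and norm at most $2^{O(d\ell)}$. The expansion is a tree of depth $O(\ell)$ with branching at most $L^{O(1)}d$. Any run of consecutive basic operations thus splits into at most $L^{O(1)}d\ell$ complete shears and basic operations. Its norm is at most

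$$K=\exp\big(L^{O(1/\theta)}\big).$$

Approximate each basic operation to accuracy $\eta=1/(16MK^2)$. This takes $L^{O(1/\theta)}$ passes per operation. Expanding a perturbed run in the perturbations shows that it changes by at most

$$\sum_{s\ge1}\binom Ms\eta^sK^{s+1}\le2M\eta K^2=\tfrac18 .$$

The whole product therefore has norm at most $\frac38$. It consists of at most $n\kappa^{1/2+\theta}L^{O(1/\theta)}$ two-column steps.

An arbitrary run of steps consists of a run of approximated basic operations and at most $L^{O(1/\theta)}$ further complete or partial passes. Each of the latter has norm at most 3, so the run has norm at most $\exp(L^{O(1/\theta)})$. Finally, a single step of a pass has norm at most 3, which forces $|t|\le4$. $\square$
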